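# The Worst-Case Iteration Count of the Explicit Cutting Plane Algorithm for Quadratic Capacity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu's explicit cutting plane algorithm for convex quadratic programs on measure spaces adds any point where the dual constraint is violated by more than $\delta$, and discards every point of zero mass. We determine its worst-case number of steps, up to constant factors, for programs with $m$ linear inequality constraints. The data are continuous and uniformly bounded, with the constraint data and the linear cost positive and bounded away from zero. No uniform smoothness is imposed. As in Wu's termination theorem, the objective is assumed to decrease strictly along the run. The count has order $\delta^{-2}$ for $m=1$ and $\delta^{-3}$ for $m=2$. If a most violated point is always added, the orders are $\delta^{-1}$ and $\delta^{-1}\log(1/\delta)$. For $m\geqslant3$ there is no uniform bound under either rule. All the lower bounds hold with strictly positive definite kernels and uniquely solvable subproblems.

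**AMS subject classifications:** 90C20, 90C34, 90C60

**Key words:** Quadratic programming on measure spaces, Cutting plane method, Constraint dropping, Iteration complexity

## 1. Introduction

Let $X=[0,1]$ and $Y=\{1,\dots,m\}$, and let $M^+(X)$ be the cone of finite nonnegative Borel measures on $X$. Let $f$ be a continuous symmetric positive semi-definite kernel on $X\times X$, and let $\phi$ and $h$ be continuous on $X\times Y$ and $X$. We study the quadratic capacity problem of Wu [9], with a positive right-hand side scaled to one:

**CQP**
$$\begin{aligned}
&\text{Minimize}&&\frac12\int_X\int_X f(s,s')\,d\mu(s)\,d\mu(s')+\int_X h\,d\mu\\
&\text{subject to}&&\int_X\phi(s,y)\,d\mu(s)\geqslant1\quad(y\in Y),\qquad \mu\in M^+(X).
\end{aligned}$$

Fix $K\geqslant5$, and let $\mathcal P_m$ be the class of these problems with
$$|f|\leqslant K,\qquad 1/K\leqslant\phi\leqslant K,\qquad 1/K\leqslant h\leqslant K.\tag{1}$$

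Write $f(s,s')=\langle\Phi(s),\Phi(s')\rangle$, where $\Phi$ takes values in a Hilbert space $H$. For $z=(u,\nu)\in H\times\mathbb R^m$, put
$$c_s(z)=\sum_y\phi(s,y)\nu(y)-\langle\Phi(s),u\rangle-h(s).$$
The dual problem is

**DCQP**
$$\text{Maximize}\quad Q(z)=\sum_y\nu(y)-\tfrac12\|u\|^2\quad\text{subject to}\quad c_s(z)\leqslant0\ \ (s\in X),\quad\nu\geqslant0.$$

For a nonempty finite set $T\subset X$, let $(QP_T)$ be CQP restricted to measures on $T$. By (1), it has an optimal solution and a multiplier vector. The following is Algorithm 2 of [9].

**Explicit algorithm:**

*Step 1.* Choose $\delta>0$ and $x_0\in X$. Put $T_1=\{x_0\}$ and $k=1$.

*Step 2.* Solve $(QP_{T_k})$, obtaining a solution $\mu_k$, multipliers $\nu_k$ and the value $V_k$. Put $u_k=\int\Phi\,d\mu_k$, $z_k=(u_k,\nu_k)$ and $E_k=\operatorname{supp}\mu_k$.

*Step 3.* Find any $x_k\in X$ with $v_k:=c_{x_k}(z_k)>\delta$. If there is none, stop.

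*Step 4.* Put $T_{k+1}=E_k\cup\{x_k\}$, increase $k$ by one, and return to Step 2.

From now on, *step $k$* means the passage from $z_k$ to $z_{k+1}$. A run is *greedy* if every $x_k$ maximizes $c_s(z_k)$ over $X$.

Building on Lai and Wu [4], Wu [9, Theorem 3.4] proved finite termination for smooth data on intervals under a list of conditions on the iterates. The first of these is

**(A1)** $V_{k+1}<V_k$ at every step.

That theorem gives no iteration count. Other termination results for relaxed or constraint-dropping schemes appear in [2, 10], and the dropping of inactive cuts goes back to Topkis [8].

Rates are known when the objective of the semi-infinite program is strongly convex. Oustry and Cerulli [5] obtain the rate $O(1/k)$ while allowing inactive cuts to be dropped. Zhou, Gupta and Udell [11] treat a related limited-memory method. These analyses use duality with the conditional gradient method; see also [1, 3]. They do not cover DCQP, whose objective is linear in $\nu$: here the multipliers can move a long way while the objective barely changes.

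Let $N_m(\delta)$ be the supremum of the number of steps over all problems in $\mathcal P_m$ and all finite initial parts of runs that satisfy (A1). Let $N_m^{\rm gr}(\delta)$ be the same supremum over greedy runs.

**THEOREM 1.1.** *For $0<\delta\leqslant1/16$, these quantities have the following orders, with constants depending only on $K$.*

| | $m=1$ | $m=2$ | $m\geqslant3$ |
|---|---|---|---|
| $N_m(\delta)$ | $\Theta(\delta^{-2})$ | $\Theta(\delta^{-3})$ | $\infty$ |
| $N_m^{\rm gr}(\delta)$ | $\Theta(\delta^{-1})$ | $\Theta(\delta^{-1}\log(1/\delta))$ | $\infty$ |

*The lower bounds remain true if $f$ is required to be strictly positive definite, every subproblem to have a unique primal and dual solution, and, for greedy runs, every maximizer $x_k$ to be unique.*

For $m=1$, the two upper bounds and the greedy lower bound are versions of standard conditional gradient estimates [3, 5], included for comparison. The main contribution is the pair of sharp bounds for $m=2$, which is the last case where a bound exists. They also measure the price of avoiding global maximization in Step 3. It is a factor $\delta^{-1}$ with one constraint, and almost $\delta^{-2}$ with two.

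Our examples for $m\leqslant2$ depend on $\delta$ and are not uniformly smooth. We do not determine the count for one fixed smooth problem, or for a kernel $\phi$ that changes sign.

Section 2 collects basic estimates. Section 3 proves the upper bounds, by showing that the multipliers cannot retrace their path without a definite decrease of the objective. Sections 4 and 5 contain the examples.

## 2. Basic estimates for the explicit algorithm

Throughout, $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line. Put
$$r_k(y)=\int\phi(s,y)\,d\mu_k(s)-1,\qquad\lambda_k=\sum_y\nu_k(y),\qquad D_k=V_k-V_{k+1}.$$
The Kuhn–Tucker conditions are
$$r_k\geqslant0,\quad\nu_k\geqslant0,\quad r_k\cdot\nu_k=0,\quad c_s(z_k)\leqslant0\ \ (s\in T_k),\quad c_s(z_k)=0\ \ (s\in E_k).$$
Since $V_j=\frac12\|u_j\|^2+\int h\,d\mu_j$, expanding the definition of $c_s$ gives, for every $z=(u,\nu)$,
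$$\int c_s(z)\,d\mu_j(s)=Q(z)-V_j+\tfrac12\|u-u_j\|^2+r_j\cdot\nu.\tag{2}$$
Taking $z=z_j$ gives $Q(z_j)=V_j$. Taking $j=k$ and $z=z_{k+1}$, and using $E_k\subset T_{k+1}$, gives
$$D_k\geqslant\tfrac12\|u_{k+1}-u_k\|^2.\tag{3}$$
This last case of (2) is [9, Theorem 3.1].

A mass $K$ at $x_0$ is feasible, so $0<V_k\leqslant V_1\leqslant C$. Consequently $\mu_k(X)$, $\|u_k\|$, $\lambda_k=V_k+\frac12\|u_k\|^2$ and $v_k$ are all at most $C$.

For $p\leqslant j$, define
$$\rho(p,j)=\left(V_p-V_j+\tfrac12\|u_p-u_j\|^2\right)^{1/2}.$$
The preceding bounds and (3) imply
$$\|u_p-u_j\|+|\lambda_p-\lambda_j|\leqslant C\rho(p,j),\qquad \|u_{k+1}-u_k\|^2\leqslant\rho(k,k+1)^2\leqslant2D_k.\tag{4}$$

**LEMMA 2.1.** *(a) For $p\leqslant j$,*
$$\rho(p,j)^2\leqslant\int c_s(z_p)\,d\mu_j(s).\tag{5}$$
*In particular, (A1) implies $x_k\in E_{k+1}$.*

*(b) If $i<j$ and $r_j=0$, then*
$$\int[c_s(z_i)-c_s(z_{i+1})]\,d\mu_j(s)=\rho(i,i+1)^2+\langle u_{i+1}-u_i,\,u_j-u_{i+1}\rangle.\tag{6}$$

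*(c) At a greedy step, $V_k-V(CQP)\leqslant Cv_k$.*

*Proof.* Inequality (5) is (2) with $z=z_p$. For $p=k$ and $j=k+1$, its integrand vanishes except possibly at $x_k$, which proves the rest of (a). For (b), subtract the instances $z=z_i$ and $z=z_{i+1}$ of (2).

For (c), let $\mu$ be feasible with objective value at most $V_1$, so that $\mu(X)\leqslant C$. Put $u=\int\Phi\,d\mu$. The objective value of $\mu$ is at least
$$\langle u_k,u\rangle-\tfrac12\|u_k\|^2+\int h\,d\mu\geqslant V_k-\int c_s(z_k)\,d\mu(s)\geqslant V_k-Cv_k.\qquad\square$$

The *entry step* of a point $s\in E_j$ is the largest $i<j$ with $x_i=s$. The point then belongs to each of $E_{i+1},\dots,E_j$. Hence points with entry step less than $p$ contribute nothing to (5), and points with entry step less than $i$ contribute nothing to (6).

## 3. Upper bounds for one and two constraints

In this section the run satisfies (A1). Let $\varepsilon>0$ be sufficiently small in terms of $K$. Until the end of Lemma 3.2, and in the choice of $\varepsilon$ in Lemma 3.3, the constants $C,c$ do not depend on $\varepsilon$.

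For $0<\theta\leqslant1/2$, a *$\theta$-block* is a sequence of consecutive steps such that
$$v_i>\theta\ \text{ for each of them},\qquad\sum_iD_i\leqslant\varepsilon^2\theta^2.$$
We shall bound the length of a block.

If $m=1$, then (4) gives
$$v_k\leqslant c_{x_k}(z_k)-c_{x_k}(z_{k+1})\leqslant C\sqrt{D_k}.$$
Thus every block is empty. This inequality does not use (A1), so (A1) is automatic for $m=1$.

Now let $m=2$, and put
$$t_k=\tfrac12(\nu_k(1)-\nu_k(2)),\qquad b(s)=\phi(s,1)-\phi(s,2).$$
Then $\nu_k=(\lambda_k/2+t_k,\ \lambda_k/2-t_k)$ and $|t_k|\leqslant C$. By (4),
$$|c_s(z_p)-c_s(z_j)-b(s)(t_p-t_j)|\leqslant C\rho(p,j).\tag{7}$$

Write $d_i=|t_{i+1}-t_i|$ and $\sigma_i=|b(x_i)|$. For a step $i$ in a $\theta$-block we have $\rho(i,i+1)\leqslant\sqrt2\,\varepsilon\theta$. Since $x_i\in E_{i+1}$, (7) yields
$$|b(x_i)(t_i-t_{i+1})-v_i|\leqslant C\varepsilon\theta,\qquad\sigma_id_i\geqslant\theta/2,\qquad d_i\geqslant c\theta.\tag{8}$$
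Call the step *rightward* if $t$ increases and *leftward* otherwise. Then $b(x_i)=-\sigma_i$ for a rightward step, and $b(x_i)=\sigma_i$ for a leftward step.

Suppose that $i<j$ are steps of one block and $x_i\in E_j$. Then $c_{x_i}(z_j)=0\geqslant c_{x_i}(z_{j+1})$. If the two steps have opposite directions, or if $x_i\in E_{j+1}$, then (7) gives $\sigma_id_j\leqslant C\varepsilon\theta$. In either case,
$$d_j\leqslant C\varepsilon d_i.\tag{9}$$

So a reversal must begin with a short step. The next lemma shows that even many short steps cannot undo a long one.

**LEMMA 3.1.** *Suppose that steps $k,\dots,l-1$ belong to one $\theta$-block, and that steps $k+1,\dots,l-1$ all have the direction opposite to step $k$. Then $|t_l-t_{k+1}|<d_k/4$.*

*Proof.* By symmetry, let step $k$ be rightward, and put $d=d_k$. Suppose that the conclusion fails, and take the first $l$ with $t_{k+1}-t_l\geqslant d/4$.

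For $k+1<j\leqslant l$, let $A_j$ be the set of entry steps greater than $k$ of the points of $E_j$. It contains $j-1$, and all its members are leftward. Put
$$W_j=\sum_{i\in A_j}\sigma_i\,\mu_j(\{x_i\}).$$
Let $k+1\leqslant p\leqslant j$, and suppose that $d_i\leqslant d_*$ for all $i\in A_j$ with $i\geqslant p$. By (8), the corresponding points have total mass at most $2W_jd_*/\theta$. Hence (5) and (7) give
$$\rho(p,j)^2\leqslant W_j(t_p-t_j)+C\,\frac{W_jd_*}{\theta}\,\rho(p,j).\tag{10}$$

*(i) The point $x_k$ is not discarded.* We prove by induction on $j=k+1,\dots,l$ that $x_k\in E_j$. This holds for $j=k+1$. Let $j>k+1$, and suppose that it holds at all earlier indices.

By (9), $d_i\leqslant C\varepsilon d$ for $k<i<j$. The choice of $l$ then gives $t_{k+1}-t_j\leqslant d/3$. By (4) and (8), $|\lambda_{i+1}-\lambda_i|\leqslant C\varepsilon d_i$ at each step of the block. Therefore
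$$\nu_j(1)\geqslant(1-C\varepsilon)d-(1+C\varepsilon)d/3>0,\qquad\nu_j(2)\geqslant(1-C\varepsilon)d_{j-1}>0.$$
Thus $r_j=0$, and (6) is available.

Suppose that $x_k\notin E_j$, and apply (6) to step $k$. Only the points $x_i$ with $i\in A_j$ contribute. At such a point the integrand is at most $-\sigma_id+C\varepsilon\theta\leqslant-\sigma_id/2$, because $\sigma_id\geqslant\theta/2$. With $\eta=\|u_{k+1}-u_k\|$, $U=\|u_j-u_{k+1}\|$ and $\rho=\rho(k+1,j)$, we obtain
$$W_jd/2\leqslant\eta U-\eta^2.$$
Since $U^2\leqslant2\rho^2$ and $\eta\leqslant\sqrt2\,\varepsilon\theta$, this implies both
$$W_jd\leqslant\rho^2\qquad\text{and}\qquad W_jd\leqslant4\varepsilon\theta\rho.$$
Now (10), with $p=k+1$ and $d_*=d$, gives $\rho^2\leqslant(1/3+C\varepsilon)\rho^2$. This is impossible, since $\rho>0$ by (A1).

The induction is complete. It has also shown that $r_j=0$ for $k+1<j\leqslant l$, and that $d_i\leqslant d$ for $k<i<l$.

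*(ii) A retained point limits the displacement.* In the setting of (10), suppose that $d_*=d_{p-1}$ and $x_{p-1}\in E_j$. The constraint at $x_{p-1}$ is active at both $z_p$ and $z_j$. So (7) and (8) give $t_p-t_j\leqslant Cd_*\rho(p,j)/\theta$. Substituting this in (10), we find
$$\rho(p,j)\leqslant CW_jd_*/\theta,\qquad t_p-t_j\leqslant CW_jd_*^2/\theta^2.\tag{11}$$
By (i) we may take $p=k+1$. Thus
$$W_j\geqslant c\theta^2/d\qquad\text{whenever }t_{k+1}-t_j\geqslant d/8.\tag{12}$$

*(iii) A large $W_j$ forces a decrease.* Fix $j$ as in (12), and let $i=\min A_j$. The point $x_i$ is retained during every later step $i'\in A_j$, so (9) gives $d_{i'}\leqslant d_i$. Hence (11) holds with $p=i+1$ and $d_*=d_i$.

Apply (6) to step $i$. Only the points $x_{i'}$ with $i'\in A_j$ contribute. At each of them the integrand is at least $\sigma_{i'}d_i-C\varepsilon\theta\geqslant\sigma_{i'}d_i/2$. Using (4) and (11), we get
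$$W_jd_i/2\leqslant2D_i+C\varepsilon\theta\,\rho(i+1,j)\leqslant2D_i+C\varepsilon W_jd_i.$$
Thus $W_jd_i\leqslant8D_i$. Together with (12) and (11), this gives
$$D_i\geqslant c\theta^2d_i/d,\qquad t_{i+1}-t_j\leqslant C\varepsilon^2d_i\leqslant d_i.$$

In particular, $[t_j,t_{j-1}]$ lies in $[t_{i+1}-d_i,\,t_i]$, an interval of length $2d_i$. As $j$ ranges over the indices in (12), the intervals $[t_j,t_{j-1}]$ cover $[t_{k+1}-d/4,\ t_{k+1}-d/8]$. The distinct indices $i$ that occur therefore satisfy $\sum2d_i\geqslant d/8$. Hence $\sum D_i\geqslant c\theta^2$, which contradicts the definition of a block when $\varepsilon$ is small. □

**LEMMA 3.2.** *If steps $k,\dots,l-1$ belong to one $\theta$-block and step $k$ is rightward, then $t_l-t_k>3d_k/4$. The symmetric statement holds for a leftward step.*

*Proof.* Take a counterexample with $l-k$ minimal, and by symmetry let step $k$ be rightward. Minimality gives $t_j>t_l$ for $k<j<l$. If such a step $j$ were rightward, minimality would also give $t_l>t_j$. So all these steps are leftward, contrary to Lemma 3.1. □

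**LEMMA 3.3.** *For $m=2$, a $\theta$-block has at most $C/\theta$ steps. In a greedy run it has at most $C\log(1/\theta)$ steps.*

*Proof.* By Lemma 3.2 and (8), the values $t_k$ in a block are pairwise at distance at least $c\theta$. They lie in a bounded interval, which proves the first assertion.

For the second we adapt the product argument used by Radzik [7] for the discrete Newton method. Let the block have $n\geqslant1$ steps. By symmetry, assume that at least half are rightward. Let $i<j$ be successive rightward steps. Use the greedy choice of $x_i$, sum (7) over the steps from $i$ to $j-1$, and apply Lemma 3.2:
$$v_i\geqslant c_{x_j}(z_i)\geqslant v_j+\tfrac34\sigma_jd_i-C\varepsilon\theta(j-i).$$
Since $v_i>\theta$ and $\sigma_id_i\geqslant(1-C\varepsilon)v_i$, it follows that
$$\frac{v_j}{v_i}+\frac23\,\frac{\sigma_j}{\sigma_i}\leqslant1+C\varepsilon(j-i).$$
The arithmetic–geometric mean inequality gives
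$$v_j\sigma_j\leqslant\tfrac38e^{C\varepsilon(j-i)}v_i\sigma_i.$$
By (8), $c\theta^2\leqslant v_i\sigma_i\leqslant C$ throughout the block. Multiplying over successive rightward steps, we obtain
$$c\theta^2\leqslant C(3/8)^{n/2-1}e^{C\varepsilon n}.$$
For small $\varepsilon$ this implies $n\leqslant C\log(1/\theta)$. □

**THEOREM 3.4.** *The upper bounds of Theorem 1.1 hold for $m=1,2$.*

*Proof.* We now fix $\varepsilon$. Consider consecutive steps with $v_k>\theta$ and total decrease at most $G$. Divide them into groups, each consisting of a maximal $\theta$-block, possibly empty, and the next step if there is one. Every group but the last decreases the objective by more than $\varepsilon^2\theta^2$. So there are at most $1+CG/\theta^2$ groups.

For an arbitrary run, take $\theta=\delta$ and $G=V_1$. There are $O(\delta^{-2})$ groups. Each has one step if $m=1$, and $O(\delta^{-1})$ steps if $m=2$.

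For a greedy run, put $G_k=V_k-V(CQP)$. The steps with $G_k\leqslant\delta$ form $O(\delta^{-1})$ groups with $\theta=\delta$.

For an integer $a\geqslant0$, consider the steps with $2^a\delta<G_k\leqslant2^{a+1}\delta$. They exist only if $2^a\delta\leqslant C$. By Lemma 2.1(c), we may use $\theta=c2^a\delta\leqslant1/2$, and they form $O(2^{-a}\delta^{-1})$ groups.

Summing over $a$ gives $O(\delta^{-1})$ groups in all. Each has one step if $m=1$, and $O(\log(1/\delta))$ steps if $m=2$. □

## 4. Lower bounds for one and two constraints

Call $(QP_T)$ *nondegenerate* if the vectors $\Phi(s)$, $s\in T$, are linearly independent and there is a Kuhn–Tucker pair $(\mu,\nu)$ such that:

- $c_s(z)<0$ for $s\in T\setminus\operatorname{supp}\mu$;
- every constraint with $\nu(y)=0$ is slack;
- the functions $\phi(\cdot,y)$ with $\nu(y)>0$ are linearly independent on $\operatorname{supp}\mu$.

Then $\mu$ is unique by strict convexity, and $\nu$ is unique by the last two conditions. Their nonzero entries solve a nonsingular linear system. Under small changes of the data they therefore vary continuously, and their supports stay the same.

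The next lemma lets us build examples on finite sets.

**LEMMA 4.1.** *Let data on a finite set $S$, with $|S|\geqslant2$, satisfy (1) strictly. Consider a finite run on $S$ in which every subproblem is nondegenerate and every added point receives positive mass. Then some problem in $\mathcal P_m$ with a strictly positive definite kernel has a run of the same length, with nondegenerate subproblems, that satisfies (A1). If each added point is the unique maximizer on $S$, it can be made the unique maximizer on $X$.*

*Proof.* Identify $S$ with a grid in $[0,1]$ containing both endpoints, and interpolate $\Phi$, $\phi$ and $h$ linearly. Then $s\mapsto c_s(z_k)$ is piecewise affine. If $x_k$ is its unique maximizing node, there is an $\alpha>0$ with
$$c_s(z_k)\leqslant v_k-\alpha|s-x_k|\qquad(s\in X).$$

Add a small positive multiple of $e^{-(s-s')^2}$ to $f$, which makes it strictly positive definite. By nondegeneracy, the supports stay the same, and each function $c_s(z_k)$ changes by an arbitrarily small amount in the Lipschitz norm. So the inequalities $v_k>\delta$ and the unique maximizers are preserved.

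Finally, $\mu_k$ is feasible for $(QP_{T_{k+1}})$ and differs from its unique solution. This gives (A1). □

**THEOREM 4.2.** *The lower bounds of Theorem 1.1 hold for $m=1$.*

*Proof.* Let $\gamma_1,\dots,\gamma_n\in(0,1/2]$ satisfy $\sum\gamma_j^2\leqslant1$. Take orthonormal vectors $e_0,\dots,e_n$, and put $w_j=e_0+\sum_{i=1}^j\gamma_ie_i$. On points $p_0,\dots,p_n$, define $\phi\equiv1$ and
$$\Phi(p_0)=e_0,\quad h(p_0)=2,\qquad\Phi(p_j)=w_{j-1}+e_j,\quad h(p_j)=3-\|w_{j-1}\|^2-\gamma_j.$$
These vectors are linearly independent, $\|\Phi\|^2\leqslant3$, and $1/2\leqslant h\leqslant2$.

Write $[p]$ for the unit mass at $p$, and define
$$\pi_0=[p_0],\qquad\pi_j=(1-\gamma_j)\pi_{j-1}+\gamma_j[p_j].$$
Then $\pi_j$ is a probability measure with support $\{p_0,\dots,p_j\}$, and $\int\Phi\,d\pi_j=w_j$. Moreover,
$$3-\langle\Phi(p_i),w_j\rangle-h(p_i)=\begin{cases}0,&i\leqslant j,\\ \gamma_i+\sum_{j<a<i}\gamma_a^2,&i>j.\end{cases}\tag{13}$$
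Thus $\pi_j$, with multiplier $3$, is the nondegenerate solution on $\{p_0,\dots,p_j\}$. The violation at $p_{j+1}$ is $\gamma_{j+1}$. We make two choices.

(a) Take $\gamma_j=2\delta$ and $n=\lfloor1/(4\delta^2)\rfloor$. This gives a run of $n$ steps.

(b) Take $\gamma_j=1/(2j+2)$ and $n=\lfloor1/(4\delta)\rfloor-1$, so that $\gamma_n\geqslant2\delta$. Since $\gamma_i-\gamma_{i+1}>\gamma_i^2$ for $i\geqslant1$, the quantity (13) decreases strictly in $i>j$. Hence $p_{j+1}$ is the unique maximizer, and we have a greedy run of $n$ steps.

Lemma 4.1 completes the proof. □

With two constraints we can make each of these steps send the multipliers to an end of their range. The algorithm then has to rebuild a sequence of cuts that it has already discarded.

**THEOREM 4.3.** *The lower bounds of Theorem 1.1 hold for $m=2$.*

*Proof.* Keep $\Phi$ and $h$ on the points $p_j$, and use the constraint kernel
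$$\phi(s,1)=1+b(s)/2,\qquad\phi(s,2)=1-b(s)/2.$$
In the coordinates of Section 3,
$$c_s(z)=\lambda+b(s)t-\langle\Phi(s),u\rangle-h(s),$$
and $\nu\geqslant0$ means $|t|\leqslant\lambda/2$.

Set $b(p_j)=\kappa\beta(p_j)$, where $\kappa>0$ will be chosen last and
$$\beta(p_0)=1,\qquad\beta(p_j)=(-1)^j(2-\gamma_j)/\gamma_j.$$
Induction gives $\int\beta\,d\pi_j=(-1)^j$.

Choose numbers $-3/2=\tau_0<\tau_1<\dots<\tau_I<3/2$ and $\alpha_1,\dots,\alpha_I\in(0,1]$. Add points $q_i^\pm$, $1\leqslant i\leqslant I$, with
$$b(q_i^\pm)=\mp\alpha_i,\qquad h(q_i^\pm)=3-\alpha_i\tau_i.$$
Let the vectors $\Phi(q_i^\pm)$ be orthonormal and orthogonal to $e_0,\dots,e_n$. For small $\kappa$, (1) holds strictly. At $\lambda=3$ and $u=w_j$ we have
$$c_{q_i^\pm}(z)=\alpha_i(\tau_i\mp t).\tag{14}$$

*The states.* We define a state $(j,i)$ for $0\leqslant j\leqslant n$ and $0\leqslant i\leqslant I$. Suppose first that $j$ is even.

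For $i=0$, prescribe the support $\{p_0,\dots,p_j\}$, equality in the second constraint, and $\nu(1)=0$. For $i\geqslant1$, prescribe the support $\{p_0,\dots,p_j,q_i^+\}$ and equality in both constraints. In either case, require $c_s(z)=0$ on the prescribed support.

These linear equations are nonsingular at $\kappa=0$, because the Gram matrix is positive definite and the prescribed constraint rows are independent. By (13) and (14), their solution satisfies
$$(\mu,\lambda,t)\longrightarrow(\pi_j,3,\tau_i)\qquad(\kappa\to0).$$
So for small $\kappa$ the masses at $p_0,\dots,p_j$ and the multipliers of the prescribed equalities are positive. If $i=0$, the first constraint has slack
$$\int b\,d\mu=\kappa(1+o(1))>0.$$
If $i\geqslant1$, the equation $\int b\,d\mu=0$ gives
$$\mu(\{q_i^+\})=\kappa(1+o(1))/\alpha_i>0.$$

For odd $j$, interchange the two constraints and use $q_i^-$. Then $t\to-\tau_i$.

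*The transitions.* From state $(j,i)$ we use two moves.

- If $i<I$, add $q_{i+1}^+$ for even $j$, or $q_{i+1}^-$ for odd $j$. Its violation tends to $\alpha_{i+1}(\tau_{i+1}-\tau_i)$. In state $(j,i+1)$, the previous point $q_i^\pm$, if there is one, has constraint value tending to $\alpha_i(\tau_i-\tau_{i+1})<0$. Hence $(j,i+1)$ solves the new subproblem.
- If $j<n$, add $p_{j+1}$. Its violation tends to $\gamma_{j+1}$. In state $(j+1,0)$, the previous point $q_i^\pm$, if there is one, has constraint value tending to $\alpha_i(\tau_i-3/2)<0$. Hence $(j+1,0)$ solves the new subproblem.

There are finitely many states, so one small $\kappa$ makes all these subproblems nondegenerate. Each added point receives positive mass. Starting from $p_0$, the algorithm is in state $(0,0)$.

*(a) Arbitrary choices.* Use choice (a) of Theorem 4.2, together with
$$\alpha_i=1,\qquad\tau_i=-3/2+2\delta i,\qquad I=\lfloor1/\delta\rfloor.$$
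Both moves have limiting violation $2\delta$. For each $j<n$, make the first move $I$ times and then the second move. This gives $n(I+1)\geqslant c\delta^{-3}$ steps.

*(b) Greedy choices.* Use choice (b) of Theorem 4.2, together with
$$\alpha_i=4^{-i},\qquad\tau_i=-\tfrac32\,2^{-i},\qquad I=n.$$
Consider the limiting constraint values in a state $(j,i)$ with $j<n$ and $i<I$, say with $j$ even. By (14), they are nonpositive at all $q_a^-$, and at $q_a^+$ for $a\leqslant i$. The value at $q_{i+1}^+$ is $\frac32\,8^{-i-1}$. For $a\geqslant i+2$, the value at $q_a^+$ is at most $\frac32\,4^{-i-2}2^{-i}$, which is half as much.

Among the points $p_a$, the unique maximum is $\gamma_{j+1}=1/(2j+4)$, attained at $p_{j+1}$. The two candidates cannot tie, since $8^{i+1}\neq3(j+2)$.

For small $\kappa$ the maximizer is therefore unique, and its violation exceeds $\delta$. At stage $j$ the greedy run makes the first move exactly $\lfloor\log_8(3(j+2))\rfloor$ times, and then the second move. This number is less than $I$, since $n\geqslant3$. The run has at least
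$$\sum_{j=0}^{n-1}\log_8(3(j+2))\geqslant c\,\delta^{-1}\log(1/\delta)$$
steps. In both cases Lemma 4.1 completes the proof. □

## 5. Three or more constraints

With three constraints the multipliers can return to their starting position by going around a triangle, without reversing any step. The example is in the spirit of Powell's cycling example for coordinate search [6].

**THEOREM 5.1.** *Let $m\geqslant3$, $0<\delta\leqslant1/2$ and $n\geqslant2$. Some problem in $\mathcal P_m$ with a strictly positive definite kernel has a greedy run of at least $n$ steps. During these steps (A1) holds, all subproblems are nondegenerate, all maximizers are unique, and $V_k-V(CQP)>1/5$.*

*Proof.* Index the first three constraints modulo $3$, and put $\xi_k=4^{-k-2}$. On points $p_0,\dots,p_n$, let $h\equiv1$ and
$$\phi(p_k,k)=2,\qquad\phi(p_k,k+1)=1-\xi_k,\qquad\phi(p_k,k-1)=1-\xi_k/2.$$
For every further constraint put $\phi\equiv2$. Let $f(p_k,p_k)=3\kappa$ and $f(p_k,p_{k\pm1})=-\kappa$, with all other entries zero. This matrix is positive definite for $\kappa>0$.

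Put $\omega_k=1/(1-\xi_k)\in(1,16/15]$. For the measure $\omega_k[p_k]$, constraint $k+1$ is an equality and all the others are slack. Give that constraint the multiplier $\omega_k(1+3\kappa\omega_k)$. Then $c_{p_k}=0$, and for $k\geqslant1$,
$$c_{p_{k-1}}=\omega_k(1-2\xi_k)-1+O(\kappa)=-\omega_k\xi_k+O(\kappa).$$
For small $\kappa$, this pair is therefore the nondegenerate solution on $\{p_{k-1},p_k\}$, or on $\{p_0\}$ when $k=0$.

Let $k<n$. At a point $p_i$ with $i\equiv k+1\pmod3$, the violation is $2\omega_k(1+3\kappa\omega_k)-1>1$, with the extra term $\kappa\omega_k$ precisely when $i=k+1$. At every other point it is at most $1/15+O(\kappa)$. Hence $p_{k+1}$ is the unique maximizer, and the run visits $p_0,\dots,p_n$ in order.

Every objective value in this run exceeds $1$. On the other hand, mass $8/31$ at each of $p_0,p_1,p_2$ is feasible and has objective value $24/31+O(\kappa)<4/5$. Apply Lemma 4.1 with a perturbation small enough to preserve these inequalities. □

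Theorems 3.4, 4.2, 4.3 and 5.1 together prove Theorem 1.1.

Note that Theorem 5.1 does not conflict with [9, Theorem 3.4], which concerns the termination of a single run under additional hypotheses. It shows that, from three constraints on, strict decrease, bounded iterates, unique solutions and exact global maximization together do not bound the length of a run.
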